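# Regression on a Linear Order with Convex Losses and Finite-State Order Constraints in Near-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Many shape constraints on a sequence specify which patterns of increases and decreases are allowed and what each costs. Those described by a finite state graph include isotonic, unimodal, piecewise monotone, stepwise and up–down peak models. Partitioning on regression values is not valid for such constraints, and earlier exact algorithms for general state graphs have quadratic or worse running time in the worst case.

We consider any fixed state graph whose arcs impose $\le$, $=$ or $\ge$ and carry nonnegative penalties that do not depend on position. For convex losses, we find an optimal regression of $n$ points in $O(n\log^5 n)$ expected operations, on every input. An operation is a real-RAM step, or an evaluation, minimization or sublevel-set computation for the total loss of an interval. This gives exact algorithms taking $O(n\log^5 n)$ expected time for weighted $L_2$, using square roots, and $O(n\log^6 n)$ for weighted $L_1$. The main step is to construct from the data $O(n\log n)$ pairs, each a position and a threshold, that separate all adjacent level sets of an optimal regression.

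**Keywords** Isotonic regression · Shape constraints · Constrained changepoint detection · Piecewise monotone · Pool adjacent violators · Randomized algorithm

## 1 Introduction

Consider a linear order with positions $1,\dots,n$, and write $(s,t]$ for the positions $s+1,\dots,t$. Position $i$ has a *loss* $f_i$, a continuous convex function on a compact interval $D$. By adding constants we may assume $f_i\ge0$. Let
$$F_{s,t}=\sum_{s<i\le t}f_i .$$
For $L_p$ regression of values $y_i$ with weights $w_i$, take $f_i(z)=w_i|y_i-z|^p$ and $D=[\min y_i,\max y_i]$.

A *state graph* has a finite set $Q$ of states, some designated as start states and some as end states. Each state $q$ has an integer *minimum length* $m_q\ge1$, usually 1. Each arc has a *relation*, one of $\le,=,\ge$, and a nonnegative *penalty*. Loops and parallel arcs are allowed, so an unconstrained change is a pair of arcs. We measure the graph by $h=\sum_q m_q$, and assume $h\le n$. Of parallel arcs with the same relation only the cheapest is kept.

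A *fit* divides the positions into consecutive intervals, called *segments*, and gives each a state and a value in $D$. It must satisfy these conditions:

- The first segment has a start state and the last has an end state.
- A segment in state $q$ has at least $m_q$ positions.
- Each two consecutive segments are assigned an arc from the earlier state to the later one, and the earlier value stands in that arc's relation to the later value.

Let $z_i$ be the value at position $i$. The *cost* of the fit is $\sum_i f_i(z_i)$ plus the penalties of the assigned arcs. A *regression* is a fit of minimum cost.

This is the graph-constrained changepoint model of Hocking, Rigaill, Fearnhead and Bourque [7, 8], restricted to order constraints and with minimum lengths added. It is used to find peaks in genomic data and spikes in calcium imaging [8, 14]. Table 1 lists several instances.

**Table 1** Some state graphs, and worst-case $L_2$ times of the algorithms in the works cited

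| Shape | State graph | Time |
|---|---|---|
| Isotonic | one state with a $\le$ loop | $\Theta(n)$ [13] |
| Unimodal | a rising state, then a falling state | $\Theta(n)$ [15] |
| Piecewise monotone, fixed number of pieces | a path of alternately rising and falling states | $O(n^2)$ [3] |
| Stepwise, penalty per step | one state with penalized $\le$ and $\ge$ loops | $O(n^2)$ [9] |
| Up–down peaks | two states, a $\le$ arc one way and a $\ge$ arc back | quadratic or worse [7, 8] |
| Multimodal, penalty per mode | a rising and a falling state on a cycle | quadratic or worse [14] |
| Arbitrary | any fixed graph | quadratic or worse [8, 14] |

The algorithms for general graphs use functional pruning [12], which maintains the optimal cost of a prefix as a piecewise function of its last value. The number of pieces is about logarithmic in experiments [7], but it can be linear at linearly many positions. We know of no earlier subquadratic worst-case bound for general state graphs.

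For isotonic regression, Stout [16] obtained fast algorithms by *partitioning*. A two-valued regression decides which points lie above a threshold, and the two sides are then solved separately. Such decisions need not be safe for other shapes. Consider $L_1$ unimodal regression of the values $10,0,9$ with weights $1,5,2$. The best $\{9,10\}$-valued fit is $(10,9,9)$, which commits the first point to the value 10. The best completion has error 18, whereas $(0,0,9)$ has error 10.

One part of the idea survives. If a threshold is known to lie between the values on the two sides of a jump, then those sides can be optimized separately. We call a position together with a threshold a *gate*. Rather than deciding which gates the regression uses, we list $O(n\log n)$ candidates that are guaranteed to suffice. The list is produced by pool adjacent violators (PAV) scans and depends on the state graph only through $h$.

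The closest earlier fact is that the steps of an optimal $L_2$ isotonic regression with few steps are unions of level sets of the ordinary isotonic regression [5, 6]. The gate theorem is a local analogue that holds for all state graphs and all convex losses. Our scans are prefix isotonic regressions as in [15]. The rest of the algorithm uses Davenport–Schinzel bounds [1] and random sampling in the style of [2, 10].

The losses are accessed through three *interval operations*. Given $s<t$, they are:

1. evaluate $F_{s,t}(z)$ at a given $z$;
2. find the smallest minimizer of $F_{s,t}$;
3. find the interval $\{z\in D:F_{s,t}(z)\le c\}$ for a given $c$.

An *operation* is one of these, a real-RAM step, or a coin toss. Let $\lambda(n)=2^{\alpha(n)}$, where $\alpha$ is the inverse Ackermann function. Our main result, Theorem 5.1, is that a regression can be found in
$$O\big(h^4\,n\,\lambda(n)\log^4 n\big)$$
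expected operations. The answer is always correct, and the expectation is only over the coin tosses.

Section 2 gives two optimality conditions and Sect. 3 constructs the gates. Section 4 solves a batched minimization problem, which Sect. 5 uses to find the best route through the gates. Section 6 contains final remarks, and the Appendix implements the interval operations for common losses.

## 2 Level Sets

The *mean* $M(s,t)$ of $(s,t]$ is the smallest minimizer of $F_{s,t}$. It is the weighted average for $L_2$ and the smallest weighted median for $L_1$. The function $F_{s,t}$ is strictly decreasing to the left of its mean and nondecreasing to the right. Adding two such functions gives the Cauchy mean value property [13]: for $s<t<u$,
$$\min\{M(s,t),M(t,u)\}\le M(s,u)\le\max\{M(s,t),M(t,u)\}.\tag{1}$$
By induction the same holds for any number of consecutive intervals.

A *level set* of a fit is a maximal interval on which $z_i$ is constant. It may contain several segments, since equal values satisfy all three relations.

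Define the *length* of a walk in the state graph as the sum of $m_q$ over the states it visits, counted with repetition. A walk may consist of a single state. Let $C_\ell(p,q)$ be the least total penalty of a walk from $p$ to $q$ of length at most $\ell$, or $\infty$ if there is none. This is the least penalty for dividing $\ell$ positions with a common value into segments that begin in state $p$ and end in state $q$. Deleting a cycle from a walk increases neither its length nor its penalty. Hence
$$C_h(p,q)\le C_\ell(p,q)\ \text{ for all }\ell,\quad\text{with equality when }\ell\ge h.\tag{2}$$

Suppose a fit exists. The fits form a finite union of compact sets, on each of which the cost is continuous. So there is a regression that minimizes $\sum_i z_i$ among all regressions. Call such a regression *lowest*.

**Lemma 2.1** *A lowest regression has the following properties.*

(a) *Every level set $(s,t]$ has value $M(s,t)$.*

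(b) *Let $(s,t]$ and $(t,u]$ be adjacent level sets, and let $z^-<z^+$ be their two values, in either order. Let $t'\ne t$ satisfy $s+h\le t'\le u-h$. Let $S$ be the interval of positions between the boundaries $t$ and $t'$, and let $\mu$ be its mean. If $S$ lies in the level set of value $z^-$, then $\mu<z^+$. If $S$ lies in the level set of value $z^+$, then $\mu>z^-$.*

*Proof* (a) The value of a level set differs from those of its neighbors, so a sufficiently small change to it within $D$ preserves all relations. If the value is below the mean, raising it lowers the cost. If it is above the mean, lowering it reduces $\sum z_i$ without raising the cost. Both are impossible.

(b) Move the boundary from $t$ to $t'$, keeping both values. Each of the two new intervals has at least $h$ positions. By (2), each can be divided into segments with the same first and last states as before, at no greater penalty. The arcs at the three boundaries can be kept, so the result is a fit.

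Let $F$ be the total loss of $S$. If $S$ had value $z^-$, optimality gives $F(z^+)\ge F(z^-)$. Then $F$ is not strictly decreasing on $[z^-,z^+]$, so $\mu<z^+$.

If $S$ had value $z^+$, the move reduces $\sum z_i$, so it must strictly raise the cost. Thus $F(z^-)>F(z^+)$, and $\mu>z^-$. $\square$

## 3 Gates

A *gate* is a pair $(t,\theta)$ with $0<t<n$ and $\theta\in D$. It *separates* adjacent level sets $(s,t]$ and $(t,u]$ if $\theta$ lies in the closed interval between their values. An interval $(s,t]$ *yields* the gates $(s,M(s,t))$ and $(t,M(s,t))$, omitting any at position $0$ or $n$.

By Lemma 2.1(a), the gates yielded by all intervals separate all adjacent level sets of a lowest regression. There are quadratically many of these. We show that almost all can be discarded.

### 3.1 Scans

An *increasing rightward scan* from $a$ maintains a stack of intervals, called *blocks*. At time $v\ge a$ the blocks partition $(a,v]$ and have strictly increasing means. To *append* an interval $(v,w]$, push it as a single block. Then merge the top two blocks for as long as the mean of the earlier is at least the mean of the later. The final top block is the *result* of the append.

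At each time $v$ the scan does two things:

1. It records the result that appending $(v,v+h]$ would have, leaving the stack unchanged.
2. It appends $(v,v+1]$, records the result, and advances to time $v+1$.

Step 2 is ordinary PAV. Step 1 accounts for the last $h$ positions of a level set, which the boundary move in Lemma 2.1(b) cannot enter. A scan of *span* $L$ omits every append that would go beyond $\min\{a+L,n\}$.

Reversing the order of positions, the order in which means are compared, or both, gives three more kinds of scan. Let $\Gamma$ consist of the gates yielded by

- all intervals with at most $2h$ positions, and
- all results recorded by the four scans of span $5\cdot2^k$ from $a$, for every $k\ge0$ with $2^k\le n$ and every multiple $a$ of $2^k$ in $[0,n]$.

**Lemma 3.1** *The set $\Gamma$ has $O(n\log n+hn)$ gates and can be listed in $O(n\log^2n+hn)$ operations.*

*Proof* For each $k$ the spans sum to $O(n)$. A scan records at most two results per position, which gives the size bound. Step 2 takes amortized constant time, since each merge removes a block.

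For step 1, let $a=p_0<\dots<p_r=v$ be the block boundaries, stored in an array, and let $w=v+h$. The result is $(p_j,w]$ for the largest $j\ge1$ satisfying
$$M(p_{j-1},p_j)<M(p_j,w),$$
or $(a,w]$ if there is no such $j$. If this inequality holds for some $j\ge2$, then (1) gives
$$M(p_{j-1},w)\ge M(p_{j-1},p_j)>M(p_{j-2},p_{j-1}),$$
so it holds for $j-1$. Binary search therefore finds the result in $O(\log n)$ operations. $\square$

### 3.2 Separation

**Theorem 3.2** *For any convex losses and any state graph with $\sum_q m_q=h$, every two adjacent level sets of a lowest regression are separated by a gate of $\Gamma$.*

*Proof* Let the level sets be $(s,t]$ and $(t,u]$, with values $x$ and $z$. If either has at most $2h$ positions, it yields a separating gate by Lemma 2.1(a). So assume both are longer.

The argument below uses only (1), the conclusions of Lemma 2.1, and the definition of the scans. These are symmetric under reversing positions and under reversing the order of values. We may therefore assume
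$$x<z\qquad\text{and}\qquad t-s\ \ge\ \ell:=u-t\ >\ 2h .$$

Choose $k$ with $2^k\le\ell/2<2^{k+1}$, and let $a$ be the largest multiple of $2^k$ not exceeding $t$. Then
$$a>t-\ell/2>s+h\qquad\text{and}\qquad u-a<\ell+2^k<5\cdot2^k .$$
Thus the increasing rightward scan of span $5\cdot 2^k$ from $a$ reaches $u$.

Let $\beta$ be the mean of the top block of this scan at time $t$. If $a=t$, the stack is empty and we put $\beta=-\infty$. Otherwise the top block is a recorded result $(t',t]$ with $t'\ge a>s+h$, so Lemma 2.1(b) gives $\beta<z$. If also $\beta\ge x$, then this block yields the separating gate $(t,\beta)$ and we are done.

Assume now that $\beta<x$. Define
$$X=\{t+1,\dots,u-h\}\cup\{u\},\qquad \theta=\min_{t'\in X}M(t,t'),$$
and let $w$ be the smallest element of $X$ attaining the minimum. By Lemma 2.1(a), $M(t,u)=z$. By Lemma 2.1(b), $M(t,t')>x$ for the other elements $t'$ of $X$. Hence
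$$\beta<x<\theta\le z .$$
It remains to show that the scan records $(t,w]$, since that block yields $(t,\theta)$.

Put $v=w-1$ if $w\le u-h$, and $v=u-h$ if $w=u$. In either case $v\ge t$, and the scan records the result of appending $(v,w]$ at time $v$. By the choice of $w$,
$$M(t,t')>\theta\qquad\text{for all }t<t'\le v.\tag{3}$$

Between times $t$ and $v$, the block ending at $t$, if there is one, could only be merged with a block of the form $(t,t']$. By (3) any such block has mean greater than $\beta$, so no such merge occurs. Therefore $t$ is still a block boundary at time $v$. All blocks within $(t,v]$ have means greater than $\theta$, because the first does by (3) and the means increase.

Now append $(v,w]$. Suppose merging stopped at a block $(p,w]$ with $p>t$. Its mean would exceed that of the preceding block, so every block within $(t,w]$ would have mean greater than $\theta$. Then (1) would give $M(t,w)>\theta$, which is false. So the top block becomes $(t,w]$. Its mean $\theta$ exceeds $\beta$, so merging stops there, and $(t,w]$ is recorded. $\square$

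## 4 Crossing Problems

Once gates are fixed at its two ends, a level set interacts with the rest of the fit only through an interval of permitted values. This leads to the following batched problem.

A *source* is a triple $(s_j,I_j,a_j)$ and a *target* is a pair $(t_k,J_k)$. Here $I_j$ and $J_k$ are closed subintervals of $D$, $a_j$ is real, and $s_j<t_k$ for all $j$ and $k$. The *crossing problem* is to compute, for every target $k$,
$$A_k=\min_j\ \min_{z\in I_j\cap J_k}\big(a_j+F_{s_j,t_k}(z)\big),\tag{4}$$
together with a minimizing $j$ and $z$. An empty minimum is $\infty$. Minimizing one $F_{s,t}$ over a closed interval takes $O(1)$ operations: evaluate it at the point of the interval nearest to $M(s,t)$.

### 4.1 Envelopes

Let $m=\max_j s_j$, so that $F_{s_j,t_k}=F_{s_j,m}+F_{m,t_k}$, where $F_{m,m}=0$. A *left curve* is a function $a+F_{s,m}$ restricted to a closed interval. A *right curve* is a function $a+F_{m,t}$ restricted to a closed interval.

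Given curves of one kind, the *winner* at $z$ is the lowest curve defined at $z$. Ties go to the curve with more summands, and then to the smaller index. The *envelope* is the sorted list of maximal intervals with a constant winner. A *piece* is the closure of one of these intervals, labeled with its winner. The winner is defined on the whole piece, and any point lies in at most three pieces.

**Lemma 4.1** *The envelope of $N$ curves of one kind has $O(N\lambda(N))$ pieces. The envelopes at all nodes of a balanced binary tree with the curves as leaves can be constructed in $O(N\lambda(N)\log N)$ operations.*

*Proof* Take two curves. Their difference is a constant, or a constant plus or minus some $F_{s,t}$. So within their common domain, the curve that is favored in ties is preferred on an interval, which interval operation 3 finds. The common domain thus splits into at most three runs of constant preference.

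On each side of the common domain at most one of the two curves is defined. Hence they cannot alternate six times in the sequence of winners. That sequence is therefore a Davenport–Schinzel sequence of order 4 on $N$ symbols, and such sequences have length $O(N2^{\alpha(N)})$ [1].

Two envelopes can be merged in a number of operations linear in their total size, by overlaying their intervals and comparing two curves on each part. Summing over the tree gives the bound. $\square$

### 4.2 Minimizing for All Targets

**Proposition 4.2** *A crossing problem with $N\ge2$ sources and targets in total can be solved in $O(N\lambda(N)\log^2N)$ expected operations.*

*Proof* Construct the envelope of the left curves $a_j+F_{s_j,m}$ on $I_j$. For a piece $P$ labeled with source $j$, define
$$\operatorname{val}(P,k)=a_j+\min_{z\in P\cap J_k}F_{s_j,t_k}(z).$$
Then $A_k=\min_P\operatorname{val}(P,k)$. Indeed, each piece offers only choices that are allowed in (4), and at any fixed $z$ the winner is a best source.

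Choose a number $\Omega$ greater than every finite value of $\operatorname{val}$. It suffices to exceed $\max_j a_j$ plus the larger value of $F_{0,n}$ at the two ends of $D$.

Let $R_0$ be the list of pieces. Form $R_{i+1}$ by keeping each piece of $R_i$ independently with probability $1/2$, until the list is empty. Working back from the empty list, we compute for each $i$ and each target $k$ the quantity
$$\min\Big\{\Omega,\ \min_{P\in R_i}\operatorname{val}(P,k)\Big\},$$
along with a minimizer when it is below $\Omega$. For $i=0$ this determines $A_k$.

Suppose these quantities are known for $R_{i+1}$, and call them $c_k$. A pair $(P,k)$ with $P\in R_i$ is *improving* if $\operatorname{val}(P,k)<c_k$. To pass to $R_i$ it suffices to list the improving pairs.

*Number of improving pairs.* Fix $R_i$ and $k$, and order $R_i$ by $\operatorname{val}(\cdot,k)$. Every piece that is improving for $k$ precedes all pieces kept in $R_{i+1}$. The expected number of pieces before the first kept one is at most 1. So the number $Y_i$ of improving pairs has conditional expectation at most $N$.

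*Listing them.* Build a balanced binary tree over the targets. At each node store the envelope of the right curves $F_{m,t_k}-c_k$ on $J_k$, for the targets $k$ beneath it. Call $P\in R_i$ *active* at a node if it forms an improving pair with some target beneath that node.

Let $j$ be the label of $P$. Activity means that at some $z\in P$ the sum of the left curve of $j$ and one of the node's right curves is negative. If so, the same is true of the winning right curve at $z$. Hence $P$ is active exactly when the node's envelope has a piece $P'$, with label $k$, such that
$$a_j+\min_{z\in P\cap P'}F_{s_j,t_k}(z)<c_k .\tag{5}$$

Consider a sorted sublist of $R_i$ and the pieces of one node. In each list the interiors are disjoint and every point is covered at most three times. So only linearly many pairs intersect, and a merge of the two lists finds them all. Testing (5) on these pairs finds the active members of the sublist in linear time.

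Test all of $R_i$ at the root. At every other node, test only the pieces active at its parent. The pieces active at the leaves are exactly those in improving pairs. Each improving pair accounts for activity at $O(\log N)$ nodes. By Lemma 4.1, the whole stage takes
$$O\big(|R_i|+N\lambda(N)\log N+Y_i\log N\big)$$
operations.

The expected number of nonempty lists is $O(\log N)$, and their expected total size is $O(N\lambda(N))$. Summing over the stages proves the bound. $\square$

## 5 Computing the Regression

**Theorem 5.1** *Suppose we are given continuous convex losses on a compact interval at $n\ge2$ positions. Suppose the state graph has relations $\le,=,\ge$, nonnegative position-independent penalties, and minimum lengths summing to $h\le n$. Then a regression can be found, or the absence of a fit reported, in $O(h^4n\lambda(n)\log^4n)$ expected operations. For a fixed state graph this is $O(n\log^5n)$.*

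*Proof* Construct $\Gamma$. Each gate $(t,\theta)$ gives two *ports* at position $t$. A port $\gamma$ has a relation, an interval $B(\gamma)$ for the value before it, and an interval $E(\gamma)$ for the value after it:

- The port with relation $\le$ has $B=D\cap(-\infty,\theta]$ and $E=D\cap[\theta,\infty)$.
- The port with relation $\ge$ has these two intervals interchanged.

Add an initial port at position 0 with $E=D$, and a final port at position $n$ with $B=D$. The number of ports is $G=O(hn\log n)$.

*The recurrence.* For the initial port, let $\operatorname{Out}(\gamma,p)$ be $0$ if $p$ is a start state and $\infty$ otherwise. For a port $\gamma'$ at position $t>0$, define
$$\operatorname{In}(\gamma',q)=\min\Big\{\operatorname{Out}(\gamma,p)+C_{t-s}(p,q)+F_{s,t}(z)\Big\}.\tag{6}$$
The minimum is over ports $\gamma$ at positions $s<t$, states $p$, and values $z\in E(\gamma)\cap B(\gamma')$. If $t<n$, also define
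$$\operatorname{Out}(\gamma',p)=\min\big\{\operatorname{In}(\gamma',q)+\text{penalty of }e\big\},\tag{7}$$
where $e$ ranges over the arcs from any state $q$ to $p$ that have the relation of $\gamma'$. The output is the least value of $\operatorname{In}$ at the final port over the end states.

*Correctness.* Unwinding a finite output gives consecutive intervals, each with one value and a walk through the state graph, joined by arcs at ports. The values on the two sides of a port lie on the prescribed sides of its threshold, so they satisfy the arc's relation. This is a fit whose cost equals the output.

Conversely, take a lowest regression. At each boundary between level sets the values differ, so the arc used there has relation $\le$ or $\ge$, according to the direction of the jump. By Theorem 3.2, some port at that position has this relation and admits both values. Each level set pays at least the corresponding $C_\ell(p,q)$ in internal penalties. So the regression supplies a sequence of choices in (6) and (7) of no greater cost. The output is therefore optimal, and it is $\infty$ exactly when no fit exists.

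*Evaluation.* The tables $C_1,\dots,C_h$, with their walks, take $O(h^4)$ operations by dynamic programming on length. For each port whose Out values are known, and each $\ell\le h$, compute
$$a_\ell(\gamma,q)=\min_p\big(\operatorname{Out}(\gamma,p)+C_\ell(p,q)\big).$$
Infinite values are dropped. For fixed $q$ and $\ell$, a port $\gamma$ at $s$ acts as the source $(s,E(\gamma),a_\ell(\gamma,q))$. A port $\gamma'$ at $t$ acts as the target $(t,B(\gamma'))$.

Process the range of positions $[1,n]$ recursively. For a range $[i,j]$ with $i<j$ and midpoint $c$:

1. Process $[i,c]$.
2. For each state $q$, solve a crossing problem with $\ell=h$. Its sources are the ports at positions $s$ with $i\le s+h\le c$. Its targets are the ports in $[c+1,j]$. Use the answers to lower the current values of $\operatorname{In}(\cdot,q)$.
3. Process $[c+1,j]$.

For a range consisting of one position $t$, solve a crossing problem for each $q$ and each $\ell\le\min\{h,t\}$. Its sources are the ports at $t-\ell$ and its targets are the ports at $t$. Update $\operatorname{In}$, and then apply (7) if $t<n$.

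Positions are completed in increasing order, so every source is final when it is used. A pair of positions with $t-s\le h$ is handled when the single position $t$ is processed. A pair with $t-s>h$ is handled in the range that splits $s+h$ from $t$, and for it $C_{t-s}=C_h$ by (2). Thus (6) is evaluated exactly.

*Time.* For each state, a port takes part in $O(h+\log n)$ crossing problems. There are at most $h$ states, and $G$ is polynomial in $n$. By Proposition 4.2, the crossing problems take
$$O\big(h\,G\,(h+\log n)\,\lambda(n)\log^2n\big)=O\big(h^3n\lambda(n)\log^4n\big)$$
expected operations. The values $a_\ell$ and equation (7) take $O(h^3)$ operations per port, or $O(h^4n\log n)$ in all. Constructing and sorting the gates is within the stated bound. Storing the minimizing choices allows the fit to be recovered by backtracking. $\square$

Combining this with the implementations in the Appendix gives the following.

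**Corollary 5.2** *Fix a state graph as in Theorem 5.1. On a real RAM, an exact regression can be found in expected time*

(a) $O(n\lambda(n)\log^4n)$ *for weighted $L_2$, using square roots;*

(b) $O(n\lambda(n)\log^5n)$ *for weighted $L_1$ and quantile losses, using only arithmetic and comparisons;*

(c) $O(n\lambda(n)\log^5n)$ *for weighted $L_p$ with fixed integer $p$, if real roots of polynomials of degree at most $p$ can be found in unit time.*

The assumption in (c) plays the role that computing $L_p$ means plays in the semi-exact algorithms of [16]. For Poisson loss the bound in (a) holds if logarithms, and solutions of $az-b\log z=c$, take unit time.

## 6 Final Comments

Corollary 5.2 gives a near-linear expected bound for every row of Table 1. For isotonic and unimodal regression the specialized algorithms remain faster. The logarithmic factors and the dependence on $h$ have not been optimized, and no claim is made that the algorithm is faster than functional pruning on typical data. Randomization is used only in Proposition 4.2, and it would be interesting to remove it.

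The restrictions on the model are used in Lemma 2.1. Moving a boundary must not increase the penalties, which excludes penalties that vary with position. The loss at a position must be convex and independent of the state. Minimum jump sizes, exponential decay and the biweight loss, all available in the software of [14], are not covered.

Finally, the failure of partitioning described in Sect. 1 also occurs on trees. Punera and Ghosh [11] require each internal vertex to equal the maximum of its children, and Sect. 3 of [16] states that partitioning extends to this constraint. It does not. Give the root value 10 and weight 3, and give its two leaves values 9 and 0 with weights 2 and 1. The unique best $\{9,10\}$-valued fit raises the second leaf to 10, and committing to this gives $L_1$ error 10. Raising the first leaf instead gives error 2. The gates constructed here rely on a linear order and do not apply to that problem.

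## Appendix: Computing the Interval Operations

For $L_2$, prefix sums of $w_i$, $w_iy_i$ and $w_iy_i^2$ give the coefficients of $F_{s,t}$ in constant time. Operations 1 and 2 are then arithmetic, and operation 3 solves a quadratic equation.

Suppose instead that each loss is piecewise polynomial, with bounded degree and a bounded number of pieces. This includes $L_1$, quantile and Huber losses, and $L_p$ for fixed integer $p$. Write each loss as its leftmost polynomial plus, for each breakpoint, a polynomial that is added to the right of that breakpoint. Keep prefix sums of the leftmost polynomials.

Build a balanced tree on all breakpoints in sorted order. In version $t$ of this tree, each node stores the sum of the added polynomials of $f_1,\dots,f_t$ at the breakpoints beneath it. Path copying [4] constructs all versions in $O(n\log n)$ time. Descending versions $s$ and $t$ together gives, in constant time per node, the polynomial that agrees with $F_{s,t}$ just to the right of the node's splitting breakpoint.

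One descent evaluates $F_{s,t}$. A descent guided by the sign of the right derivative locates the piece containing $M(s,t)$. Since $F_{s,t}$ is monotone on each side of its mean, one further descent on each side locates the pieces containing the ends of a sublevel set. Each operation therefore takes $O(\log n)$ time and the solution of $O(1)$ polynomial equations. For $L_1$ and quantile losses these equations are linear.

The Poisson loss $w_i(z-y_i\log z)$ is handled by prefix sums, except that it can be infinite at 0. To remove this singularity, choose $\varepsilon>0$ below the smallest positive $w_iy_i$ divided by the total weight. On $[0,\varepsilon]$, replace each loss by its tangent at $\varepsilon$. This changes neither the unique minimizer nor the minimum of any $F_{s,t}$. Every level set of a regression is at the minimizer of its total loss, so the regressions are unchanged.

## References

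1. Agarwal, P.K., Sharir, M., Shor, P.: Sharp upper and lower bounds on the length of general Davenport–Schinzel sequences. J. Comb. Theory Ser. A **52**, 228–274 (1989)
2. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
3. Demetriou, I.C., Powell, M.J.D.: Least squares smoothing of univariate data to achieve piecewise monotonicity. IMA J. Numer. Anal. **11**, 411–432 (1991)
4. Driscoll, J.R., Sarnak, N., Sleator, D.D., Tarjan, R.E.: Making data structures persistent. J. Comput. Syst. Sci. **38**, 86–124 (1989)
5. Haiminen, N., Gionis, A., Laasonen, K.: Algorithms for unimodal segmentation with applications to unimodality detection. Knowl. Inf. Syst. **14**, 39–57 (2008)
6. Hardwick, J., Stout, Q.F.: Optimal reduced isotonic regression. In: Proceedings of Interface 2012 (2012)
7. Hocking, T.D., Rigaill, G., Fearnhead, P., Bourque, G.: A log-linear time algorithm for constrained changepoint detection. arXiv:1703.03352 (2017)
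8. Hocking, T.D., Rigaill, G., Fearnhead, P., Bourque, G.: Generalized functional pruning optimal partitioning (GFPOP) for constrained changepoint detection in genomic data. arXiv:1810.00117 (2018)
9. Jackson, B., Scargle, J.D., et al.: An algorithm for optimal partitioning of data on an interval. IEEE Signal Process. Lett. **12**, 105–108 (2005)
10. Karger, D.R., Klein, P.N., Tarjan, R.E.: A randomized linear-time algorithm to find minimum spanning trees. J. ACM **42**, 321–328 (1995)
11. Punera, K., Ghosh, J.: Enhanced hierarchical classification via isotonic smoothing. In: Proceedings of the International Conference on the World Wide Web, pp. 151–160 (2008)
12. Rigaill, G.: A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. J. Soc. Fr. Stat. **156**, 180–205 (2015)
13. Robertson, T., Wright, F.T., Dykstra, R.L.: Order Restricted Statistical Inference. Wiley, New York (1988)
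14. Runge, V., Hocking, T.D., Romano, G., Afghah, F., Fearnhead, P., Rigaill, G.: gfpop: an R package for univariate graph-constrained change-point detection. arXiv:2002.03646 (2020)
15. Stout, Q.F.: Unimodal regression via prefix isotonic regression. Comput. Stat. Data Anal. **53**, 289–297 (2008)
16. Stout, Q.F.: Isotonic regression via partitioning. Algorithmica **66**, 93–112 (2013)
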